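# WORST-CASE COMPARISON OF GAUSS-SEIDEL DECOMPOSITIONS FOR POSITIVE DEFINITE SYSTEMS AND SPATIAL PRICE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compare the point Gauss-Seidel method for a symmetric positive definite matrix of order $q$ with the method obtained, for the same matrix, from any other order of the variables or any ordered partition into two or more blocks. For every such schedule we determine, within absolute constant factors, the largest possible increase in the number of sweeps that halve the error in the energy norm, and the largest possible reduction of the spectral gap. Both factors are governed by an isoperimetric constant of plane polygons, and they reach the orders $q^2$ and $q^3$.

Near a nondegenerate spatial price equilibrium with $m\ge2$ origins and $\ell\ge2$ destinations, decomposition by origins can require of the order of $m\min(m,\ell)$ times as many sweeps as decomposition by origin-destination (O-D) pairs taken origin by origin, and no more. If the origins are drawn at random, the loss in mean square is at most a constant factor.

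## RÉSUMÉ

Pour tout ordre des variables et toute partition en au moins deux blocs, nous déterminons, à des constantes absolues près, le pire ralentissement de la méthode de Gauss-Seidel par rapport à la méthode ponctuelle sur une même matrice symétrique définie positive. Il dépend d'une constante isopérimétrique de polygones plans. Nous comparons aussi, près d'un équilibre spatial non dégénéré, les décompositions par origines et par paires O-D.

## 1. INTRODUCTION

Crouzeix and Ferland [1] studied the local convergence of two Gauss-Seidel techniques for the spatial price equilibrium problem, one acting on single O-D pairs and the other on blocks. They observed that blocks need not help and that the outcome depends on the partition. The aim of this paper is to determine how much each partition, and each order, can lose.

The problem has $m$ origins with nondecreasing supply prices $S_i$, $\ell$ destinations with nonincreasing demand prices $I_j$, and nondecreasing transportation costs $c_{ij}$. The equilibrium flows solve

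$$\min_{t\ge0}\ \sum_i\int_0^{\sum_jt_{ij}}S_i(x)\,dx+\sum_{i,j}\int_0^{t_{ij}}c_{ij}(x)\,dx-\sum_j\int_0^{\sum_it_{ij}}I_j(x)\,dx .\tag{1.1}$$

As in [1], we work first with the general problem $\min_{x\ge0}f(x)$. We call an optimal solution $x^*$ nondegenerate if the following assumptions hold:

$H_1$: $f$ is convex, and of class $C^3$ near $x^*$.

$H_2$: $\partial f(x^*)/\partial x_i>0$ whenever $x_i^*=0$.

$H_3$: the submatrix $R$ of $\nabla^2f(x^*)$ associated with the $q$ positive variables is positive definite.

It is shown in [1] that near $x^*$ a sweep, with one Newton step per variable or per block, multiplies the error to first order by a Gauss-Seidel matrix of $R$. All our statements concern this linear process. Every real symmetric positive definite $R$ occurs, with $f$ quadratic.

For Stieltjes matrices, the classical comparison theorems favour blocks, but this fails for general positive definite matrices [11]. Orders are compared in [10] when the Jacobi matrix is nonnegative. Without sign conditions, the norm of one sweep of a given schedule is expressed by the identity of Xu and Zikatanov [12], and it is estimated from spectral data in [4, 5, 13]. Sun and Ye [8] show that a cyclic order can be slower than random sampling by a factor of order $q^2$. Tu et al. [9] compare fixed and random blocks in a randomized method. These results do not determine the largest ratio between two prescribed schedules on one matrix, which is the quantity studied here.

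The main theorem is stated in Section 2. Its upper bound is proved for blocks in Section 3 and for reorderings in Section 4, and its lower bound in Section 5. Explicit values are derived in Section 6. Finally, Section 7 treats problem (1.1).

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbols $|\cdot|$ and $\|\cdot\|$ denote the euclidean and spectral norms.

## 2. SCHEDULES AND POLYGONS

A *schedule* $\sigma=(B_1,\dots,B_\tau)$ is an ordered partition of $\{1,\dots,q\}$ with $\tau\ge2$. The blocks need not be intervals, and $b$ denotes the largest block size. The subscript $0$ refers to the point method $(\{1\},\dots,\{q\})$.

Let $(E_\sigma)_{ij}=1$ if the block of $j$ does not come after that of $i$, and $(E_\sigma)_{ij}=0$ otherwise. Let $\Delta_\sigma=E_\sigma\circ R$ (entrywise product), and let $D_\sigma$ be the block diagonal part of $R$, so that $\Delta_\sigma+\Delta_\sigma^T=R+D_\sigma$. A sweep multiplies the error by

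$$T_\sigma=I-\Delta_\sigma^{-1}R .$$

This is a product of $\tau$ projections, orthogonal for the energy norm $\|v\|_R=(v^*Rv)^{1/2}$, and its spectral radius $\rho_\sigma$ is less than 1. We measure convergence by

$$N_\sigma=\min\{k:\|T_\sigma^k\|_R\le\tfrac12\},\qquad \theta_\sigma=\frac1{1-\rho_\sigma^2}.\tag{2.1}$$

A cyclic rotation of a schedule preserves $\theta$ and changes $N$ by at most 1. A reversal replaces $T$ by its adjoint and preserves both. The schedules obtained from the point method by these operations are called *trivial*.

A *polygon* is a vector $u\in\mathbb C^q$ with $\sum u_i=0$. Put $U_\alpha=\sum_{i\in B_\alpha}u_i$ and

$$F_\sigma(u)=u^*E_\sigma u=\sum_{\alpha\ge\alpha'}\overline{U}_\alpha U_{\alpha'} .$$

Then $\operatorname{Re}F_\sigma=\frac12\sum|U_\alpha|^2$. Up to sign, $\operatorname{Im}F_\sigma$ is twice the signed area of the closed plane polygon with sides $U_1,\dots,U_\tau$. With $\psi(w)=|w|^2/\operatorname{Re}w$ and $\psi(0)=0$, define

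$$\gamma(\sigma)=\sup\{\psi(F_\sigma(u)):F_0(u)=1\},\qquad 
\Gamma(\sigma)=\begin{cases}\gamma(\sigma)&\text{if }\tau=q,\\ \gamma(\sigma)+\tau&\text{if }\tau<q.\end{cases}\tag{2.2}$$

**Theorem 1.** *For every nontrivial schedule $\sigma$,*

$$\sup_R\frac{N_\sigma}{N_0}\asymp\Gamma(\sigma),\qquad \sup_R\frac{\theta_\sigma}{\theta_0}\asymp q\,\Gamma(\sigma),$$

*where $R$ ranges over the real symmetric positive definite matrices of order $q$.*

We first relate the two measures, omitting the subscript. Let $G=R^{-1}\Delta=(I-T)^{-1}$. Its numerical range for the energy norm consists of the numbers $g=v^*\Delta v$ with $\|v\|_R=1$. If $v_\alpha$ is the part of $v$ in $B_\alpha$, then

$$v^*Dv=2\operatorname{Re}g-1,\qquad |g|\le\Big(\sum\|v_\alpha\|_R\Big)^2\le\tau\,v^*Dv .\tag{2.3}$$

Since $1-|1-1/g|^2=(2\operatorname{Re}g-1)/|g|^2$, the number $\theta$ is the maximum of $|g|^2/(2\operatorname{Re}g-1)$ over the eigenvalues of $G$. Let $\Theta$ be the maximum of this expression, and $M$ the maximum of $|g|$, over the numerical range. Then $1\le\theta\le\Theta\le\tau M$.

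**Lemma 1.** *For every schedule,*

$$\tfrac34\theta\le N\le14q\,\theta,\qquad M\le\|G\|_R\le2N,\qquad N\le4\Theta .$$

*Proof.* The first inequality follows from $1-N/\theta\le\rho^{2N}\le\frac14$.

The second is an estimate of the kind studied by Pták [7]. The contraction $V=T^{\lceil6\theta\rceil}$ has eigenvalues $\lambda_j$ of modulus at most $e^{-3}<1/16$. Newton interpolation gives

$$V^{2q}=\sum_{i=0}^{q-1}h_{2q-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{j\le i}(V-\lambda_jI),$$

where the complete symmetric polynomial $h_{2q-i}$ has $\binom{2q}{i}$ terms. Hence $\|V^{2q}\|_R\le4^q16^{-q}2^q\le\frac12$.

Next, $\|G\|_R\le\sum_{k\ge0}\|T^k\|_R\le2N$.

Finally, we use a theorem of Okubo and Ando [3]: if a closed disc contains the numerical range of an operator $G$, then the norm of $\varphi(G)$ is at most $2\max|\varphi|$ over the disc, for every rational $\varphi$ without poles there. For the disc $|1-1/g|^2\le1-1/\Theta$, it gives $\|T^k\|_R\le2e^{-k/(2\Theta)}$. Hence $N\le\lceil3\Theta\rceil\le4\Theta$. ∎

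Let $P(\sigma)=\sup_R\theta_\sigma/\theta_0$. By Lemma 1, $\theta_\sigma/\theta_0\le19q\,N_\sigma/N_0$. Theorem 1 therefore reduces to the two inequalities

$$N_\sigma\lesssim\Gamma(\sigma)N_0,\tag{2.4}$$

$$P(\sigma)\gtrsim q\,\Gamma(\sigma).\tag{2.5}$$

Let $\mathcal X$ be the cone of sums of matrices $uu^*$ with $u$ a polygon, and put $F_\sigma(X)=\operatorname{tr}(E_\sigma X)$. Let $L_k$ be the lower triangular matrix of ones of order $k$, and let $\kappa_k=\cot(\pi/k)$. Thus $\kappa_2=0$, and $k/6\le\kappa_k\le k/3$ for $k\ge3$. We shall use four properties.

i) The compression of $L_k$ to the vectors of zero sum has the orthogonal eigenvectors $(\zeta,\zeta^2,\dots,\zeta^k)$, where $\zeta=e^{2\pi\mathrm ij/k}$ and $0<j<k$. The eigenvalues are $\frac12(1-\mathrm i\cot(\pi j/k))$. Hence, if the support of $X$ meets at most $k$ blocks,
$$|\operatorname{Im}F_\sigma(X)|\le\kappa_k\operatorname{Re}F_\sigma(X).$$
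Regular $k$-gons laid out in the order $\sigma$ give equality, with either sign. In particular $|F_\sigma|\le\tau\operatorname{Re}F_\sigma$. Since $|F_\sigma(u)|\le q|u|^2$, it follows that $\gamma\le2\tau q$.

ii) A polygon contained in one block has $F_\sigma=0$. The polygon $e_i-e_j$ has $F_\sigma=1$ if $i$ and $j$ lie in different blocks, so $\gamma\ge1$. Rotating $\sigma$ leaves $F_\sigma$ unchanged. Reversing $\sigma$, or conjugating $X$, conjugates it.

iii) If $F_0(X)=1$, there is a polygon $u$ within the support of $X$ such that $F_0(u)=1$, $\operatorname{Re}F_\sigma(u)=\operatorname{Re}F_\sigma(X)$ and $|\operatorname{Im}F_\sigma(u)|\ge|\operatorname{Im}F_\sigma(X)|$. This is the usual rank argument [6]. Indeed, the three real equations define a compact convex set of matrices with this support, and $|\operatorname{Im}F_\sigma|$ is maximal at an extreme point. A point of rank $k\ge2$ is not extreme, since the Hermitian perturbations on its range form a space of dimension $k^2>3$.

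Consequently $\psi(F_\sigma(X))\le\gamma F_0(X)$ whenever $F_0(X)$ is real. Applied to $X+\overline X$, this gives $\operatorname{Re}F_\sigma\le\gamma\operatorname{Re}F_0$ on all of $\mathcal X$.

iv) Let $3\le k\le b$, $\operatorname{Re}F_0(X)\le\frac12$ and $|\operatorname{Im}F_0(X)|\le\frac12\kappa_k$. By adding regular $k$-gons of the two orientations inside the largest block, we can make $F_0=1$ without changing $F_\sigma$.

## 3. BLOCK DECOMPOSITION

We shall show that every schedule satisfies

$$N_\sigma\lesssim(\gamma+\tau)N_0 ,\tag{3.1}$$

which is (2.4) when $\tau<q$. Choose one *representative* in each block.

We first remove the condition on the area in (2.2):

$$\psi(F_\sigma(X))\le(24\gamma+\tau)\,|F_0(X)|\qquad\text{for all }X\in\mathcal X.\tag{3.2}$$

Indeed, let $|F_0(X)|=1$ and $F_\sigma(X)=x+\mathrm iy\ne0$. If $|y|\le2$, then i) and iii) give $x+y^2/x\le\gamma+2\kappa_\tau\le\gamma+\tau$.

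If $|y|>2$, then $\tau\ge3$. Let $Y$ come from a regular $\tau$-gon on the representatives in their natural order, scaled and oriented so that $F_0(X+Y)$ is real. Then

$$\operatorname{Re}F_\sigma(Y)=\operatorname{Re}F_0(Y)\le1/\kappa_\tau\le\min(2,x),\qquad|\operatorname{Im}F_\sigma(Y)|\le1 .$$

Hence $\frac18\psi(F_\sigma(X))\le\psi(F_\sigma(X+Y))\le3\gamma$, and (3.2) follows.

Now let $\|v\|_R=1$ and $d=v^*D_\sigma v$, and write $\langle x,y\rangle=x^*Ry$. The vectors $z_i=v_ie_i$ have sum $v$, and

$$v^*\Delta_\omega v=\sum_{i,j}(E_\omega)_{ij}\langle z_i,z_j\rangle$$

for each schedule $\omega$. Put $p_i=1/\tau$ on the representatives and $p_i=0$ elsewhere. The vectors $z_i'=z_i-p_iv$ have zero sum, so the matrix $X_{ji}=\langle z_i',z_j'\rangle$ belongs to $\mathcal X$. Expanding, we obtain

$$|F_\omega(X)-v^*\Delta_\omega v|\le2\mu_\omega+1,\tag{3.3}$$

where $\mu_\omega$ is the largest energy norm of a sum of the $z_i$ over an initial or final segment of blocks of $\omega$.

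For $\omega=\sigma$, the Cauchy-Schwarz inequality gives $1\le\mu_\sigma\le\sqrt{\tau d}$.

For $\omega=0$, start a point sweep from the error $G_0v$. The total correction is $v$, so the successive errors are $G_0v-(z_1+\dots+z_i)$. Their norms are at most $\|G_0v\|_R\le2N_0$. Thus $\mu_0\le4N_0$, and (3.3) gives $|F_0(X)|\le11N_0$.

Finally, $2\operatorname{Re}F_\sigma(X)=d-1/\tau\le d$. It follows from (3.2) and (3.3) that

$$\frac{|v^*\Delta_\sigma v|^2}{d}\le\psi(F_\sigma(X))+18\tau\le11(24\gamma+\tau)N_0+18\tau .$$

This bounds $\Theta_\sigma$, and Lemma 1 yields (3.1).

## 4. REORDERING OF THE VARIABLES

When $\tau=q$, the term $\tau$ must be removed from (3.1). For this we compare the two trajectories directly. The argument resembles Haraux's comparison of damped and undamped systems [2].

**Lemma 2.** *Let $a_1,\dots,a_n$ be unit vectors of a euclidean space. Let $Q$ and $Q'$ be the products of the projections $I-a_ia_i^T$ in two orders, with matrices $E$ and $E'$ as in Section 2. Then for all $x$,*

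$$|Qx-Q'x|^2\le\|E'-E\|^2\,(|x|^2-|Q'x|^2).$$

*Proof.* Let $A$ be the Gram matrix. We have $Qx=x-\sum z_ia_i$, where $(E\circ A)z=(a_i^Tx)_i$. Define $z'$ in the same way for $Q'$. By Pythagoras, $|z'|^2=|x|^2-|Q'x|^2$.

The vector $y=z-z'$ satisfies $(E\circ A)y=((E'-E)\circ A)z'$. By Schur's inequality, entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. Hence

$$|Qx-Q'x|^2=y^TAy=2y^T(E\circ A)y-|y|^2\le2\|E'-E\|\,|y|\,|z'|-|y|^2\le\|E'-E\|^2|z'|^2 .\qquad∎$$

In view of (3.1), we may assume $\gamma\le q/3000$, which forces $q\ge3000$. Since $\operatorname{Re}F_\sigma=\operatorname{Re}F_0$, we have $\gamma=1+\delta^2$, where $\delta$ is the maximum of $\operatorname{Im}F_\sigma(X)$ subject to $F_0(X)=1$.

The points $(x,y)=(\operatorname{Im}F_0(X),\operatorname{Im}F_\sigma(X))$ with $\operatorname{Re}F_0(X)=1$ form a convex set, symmetric about the origin. Each coordinate ranges over $[-\kappa_q,\kappa_q]$. Choose a point $(\kappa_q,\lambda\kappa_q)$ of this set. Together with $(x,y)$, the set contains $(0,\frac12(y-\lambda x))$, so $|y-\lambda x|\le2\delta$. Taking $y=\kappa_q$ gives $(1-|\lambda|)\kappa_q\le2\delta$. After reversing $\sigma$ if necessary, we have $\lambda\ge0$ and hence $|y-x|\le4\delta$. Thus the skew-symmetric matrix $K=E_\sigma-E_0$ satisfies

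$$|u^*Ku|\le2\delta|u|^2\qquad\text{for every polygon }u.\tag{4.1}$$

Next we show that $\sigma$ is close to a rotation. Let $p(i)$ be the position of $i$ in $\sigma$, and let $\Pi$ be the orthogonal projection on the vectors of zero sum. Row $i$ of $K$ has mean $\eta_i=(p(i)-i)/q$, so

$$(\Pi K\Pi)_{ij}=K_{ij}-\eta_i+\eta_j .$$

By (4.1), rows $i$ and $1$ of this matrix differ by a vector of length at most $3\delta$. Some entry of that vector is at most $3\delta/\sqrt q$ in modulus. Since $K$ is integral, $\eta_i-\eta_1$ is within $3\delta/\sqrt q$ of an integer. With $w=\lfloor q/8\rfloor$ and $h=p(1)-1$, there are therefore integers $d_i$ such that

$$p(i)\equiv i+h+d_i\pmod q,\qquad|d_i|\le3\delta\sqrt q\le w/2 .$$

Extend $d_i$ periodically. Then $\hat p(i)=i+h+d_i$ is a bijection of $\mathbb Z$. It matches each step of the repeated natural order with a step of the repeated order $\sigma$ that treats the same variable. Let

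$$\hat K_{ij}=\mathbf 1[\hat p(j)\le\hat p(i)]-\mathbf 1[j\le i].$$

This matrix is skew-symmetric and vanishes for $|i-j|\ge w$. We claim that $\|\hat K\|\le12\delta$.

Indeed, let $u$ be a complex vector supported on an interval $J$ of $2w$ integers. Extend it by a constant on $J+4w$ so that its sum is zero. This at most doubles $|u|^2$ and does not change $u^*\hat Ku$. The support and its image under $\hat p$ each lie within $7w<q$ consecutive integers. The two orders on the support are thus induced by rotations of the schedules $0$ and $\sigma$, and (4.1) applies by ii). Hence the principal submatrix of $\hat K$ on $J$ has norm at most $4\delta$. As $\hat K$ is block tridiagonal with blocks of order $w$, the claim follows.

Now apply Lemma 2, in the energy norm, to the steps of $Q'=T_\sigma^{N_0+2}$, with $Q$ the product of the same steps ordered by $\hat p^{-1}$. The preimages include $(N_0+1)q$ consecutive integers. Hence $Q$ contains $T_0^{N_0}$ as a factor, and $\|Q\|_R\le\frac12$.

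For $\|x\|_R=1$, either $\|Q'x\|_R\le\frac34$, or Lemma 2 gives $\frac1{16}\le144\,\delta^2(1-\|Q'x\|_R^2)$. Therefore

$$\|T_\sigma^{N_0+2}\|_R^2\le1-\frac1{2304\,\gamma}.$$

It follows that $N_\sigma\lesssim\gamma N_0$, and (2.4) is proved.

## 5. EXTREMAL MATRICES

We now prove (2.5). The choice $R=I$ gives $P(\sigma)\ge1$, and $\Gamma\le3q^2$. We may therefore assume that $q$ exceeds any fixed constant. Like the example of [8], our matrices are built from perturbed matrices of ones.

**Lemma 3.** *Let $R_\varepsilon$ be positive definite, with $R_\varepsilon\to A$ and $\varepsilon R_\varepsilon^{-1}\to ZZ^T$ as $\varepsilon\downarrow0$. Then, for every schedule, $2\varepsilon\theta_\sigma$ tends to the maximum of $\psi$ over the eigenvalues of $Z^T(E_\sigma\circ A)Z$.*

*Proof.* The matrix $\varepsilon G_\sigma$ tends to $ZZ^T(E_\sigma\circ A)$, which has the same nonzero eigenvalues as $Z^T(E_\sigma\circ A)Z$. Let $g$ be an eigenvalue of $G_\sigma$ with $\varepsilon g\to w$. By (2.3), $|w|\le2\tau\operatorname{Re}w$ and

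$$2\varepsilon|g|^2/(2\operatorname{Re}g-1)\le2\tau\varepsilon|g| .$$

Hence the left side tends to $\psi(w)$, whether or not $w=0$. ∎

Consider closed polygons in $\mathbb R^n$ whose sides are placed on disjoint sets of indices $J_a$. Let $Z_a$ be the $q\times n$ matrix whose rows are the sides of polygon $a$, with zero rows outside $J_a$. Put $\Phi_\sigma=\sum_aZ_a^TE_\sigma Z_a$. As before, rotations do not change $\Phi_\sigma$, and a polygon inside one block contributes nothing. Moreover $\Phi_\sigma+\Phi_\sigma^T=\sum UU^T$, where $U$ runs over the block sums of each polygon. We claim that

$$\text{if all eigenvalues of }\Phi_0\text{ equal }1,\text{ then }P(\sigma)\ge\psi(w)\text{ for each eigenvalue }w\text{ of }\Phi_\sigma.\tag{5.1}$$

Indeed, take $A=\sum_a\mathbf 1_{J_a}\mathbf 1_{J_a}^T$, $Z=\sum_aZ_a$ and

$$R_\varepsilon^{-1}=(A+\sqrt\varepsilon I)^{-1}+ZZ^T/\varepsilon .$$

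Since $AZ=0$, the matrix $R_\varepsilon$ equals $A+\sqrt\varepsilon I$ on the range of $A$ and has norm at most $\sqrt\varepsilon$ on its kernel. Lemma 3 applies, with $Z^T(E_\sigma\circ A)Z=\Phi_\sigma$, and gives (5.1).

Let $r\ge2$ and $\mathbf f=e_1+\dots+e_r\in\mathbb R^r$. A *chain* is the polygon with $2r$ sides, in natural order, $e_1,\dots,e_r$ followed by $r$ copies of $-\mathbf f/r$. Its matrix $Z$ has $\|Z\|^2=2$. Direct summation and the Cauchy-Schwarz inequality give

$$\Phi_0=L_r-\beta\,\mathbf f\mathbf f^T,\qquad\|\Phi_\sigma\|\le4r,\qquad\Phi_\sigma+\Phi_\sigma^T\preceq2bI,\tag{5.2}$$

where $\beta=(r-1)/(2r)\ge\frac14$. The idea is to supply the missing term $\beta\mathbf f\mathbf f^T$ by other polygons. This makes $\Phi_0$ triangular, with unit eigenvalues although its norm is of order $r$.

Call a chain *straight* if its indices lie in distinct blocks and one of its halves wholly precedes the other in $\sigma$. Its $\Phi_\sigma$ is then obtained from $\Phi_0$ by a permutation of coordinates. Any $4r$ indices in distinct blocks carry a straight chain. Indeed, halve them in the natural order and in $\sigma$. The four intersections have sizes $k,\,2r-k,\,2r-k,\,k$, so two opposite ones have at least $r$ elements each.

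Two simple constructions give, for $\tau<q$,

$$P(\sigma)\ge b,\qquad P(\sigma)\gtrsim\tau^2.\tag{5.3}$$

For the first, take $r=b$, place $e_1,\dots,e_b$ on the largest block, and place $-\mathbf f$ outside it. Then $\Phi_0$ is similar to $L_b$, while $\Phi_\sigma=\mathbf f\mathbf f^T$.

For the second, we may assume $r=\lfloor(\tau-1)/4\rfloor\ge2$. Take a straight chain outside the largest block, and the polygon with the two sides $\pm\sqrt\beta\,\mathbf f$ inside it. Then $\Phi_0=L_r$, and $\Phi_\sigma$ is similar to $L_r-\beta\mathbf f\mathbf f^T$. If $\zeta^r=-(r+1)/(r-1)$, the last matrix has the eigenvector $(\zeta,\dots,\zeta^r)$ with eigenvalue $w=\zeta/(\zeta-1)$. For $\arg\zeta=\pi/r$,

$$\frac1{\psi(w)}=\operatorname{Re}\frac1w=1-\Big(\frac{r-1}{r+1}\Big)^{1/r}\cos\frac\pi r\le\frac9{r^2}.$$

To use a general polygon, we must first free enough indices for the chains.

**Lemma 4.** *Let $q$ exceed an absolute constant, and let $X\in\mathcal X$ have $F_0(X)=1$ and $F_\sigma(X)=\varphi$. There is a polygon in $\mathbb R^p$, with $p=1$ or $2$, that leaves $q/5$ indices unused and has $\Phi_0=I_p$ and $\Phi_\sigma=\Psi$, where*

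$$\varphi'=\operatorname{tr}\Psi+\mathrm i(\Psi_{12}-\Psi_{21})\qquad(\varphi'=\Psi\text{ if }p=1)$$

*satisfies $\operatorname{Re}\varphi'\gtrsim\operatorname{Re}\varphi$, $|\operatorname{Im}\varphi'|\gtrsim|\operatorname{Im}\varphi|$ and $\psi(\varphi')\gtrsim\psi(\varphi)$.*

*Proof.* By iii), we may take $X=uu^*$. Let $J$ consist of all indices except the representatives of $B_1$ and of the blocks with several elements. Then $n=|J|\ge(q-1)/2$. For $i\in J$, let $a(i)$ be the representative of its block, or that of $B_1$ if $i$ forms a block by itself.

Put $k=\lfloor n/10\rfloor$ and $c=(n-1)/(k-1)\le11$. With probability $n/(ck)\le1$ choose a uniformly random subset of $J$ of size $k$, and otherwise choose the empty set. Let $\xi_i=c$ on this set and $\xi_i=0$ off it. The $\xi_i$ are uncorrelated, with mean 1 and variance $c-1$. The polygon

$$\tilde u=u+\sum_{i\in J}(\xi_i-1)\,u_i\,(e_i-e_{a(i)})$$

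has at most $k$ nonzero entries in $J$. By ii), the mean of $F_0(\tilde u)$ is real and lies in $[1,21]$. The mean of $F_\sigma(\tilde u)-\varphi$ is real and lies in $[0,20\operatorname{Re}\varphi]$, since only blocks with one element contribute to it.

By Carathéodory's theorem, a convex combination of five outcomes $\tilde u\tilde u^*$ has these mean values. It leaves at least $n/2\ge q/5$ indices unused. Normalizing and applying iii), we obtain a polygon with $F_0=1$ and $F_\sigma=x+\mathrm iy$, where $x\asymp\operatorname{Re}\varphi$ and $|y|\gtrsim|\operatorname{Im}\varphi|$.

Regard it as a polygon in $\mathbb R^2$, so that $F=\operatorname{tr}\Phi+\mathrm i(\Phi_{12}-\Phi_{21})$ for each schedule. If it lies on a line, restrict to that line. Otherwise $\Phi_0$ is symmetric with eigenvalues $1\ge\lambda_1\ge\lambda_2>0$, and we multiply the sides by $\Phi_0^{-1/2}$. This replaces $y$ by $y/\sqrt{\lambda_1\lambda_2}$ and $x$ by a number in $[x/\lambda_1,x/\lambda_2]$. None of $x$, $|y|$ and $y^2/x$ decreases. ∎

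Let $r=\lfloor q/40\rfloor$. Place $p$ chains on the unused indices, in orthogonal copies of $\mathbb R^r$ with vectors $\mathbf f_1,\dots,\mathbf f_p$. Embed the polygon of Lemma 4 by $e_j\mapsto\sqrt\beta\,\mathbf f_j$. By (5.2), the total $\Phi_0$ is a direct sum of copies of $L_r$, so (5.1) applies.

**The case $\tau=q$.** A cyclic order is determined by the orientations of its triples. Since $\sigma$ is nontrivial, it preserves the orientation of some triple and reverses that of another. Equilateral triangles on these triples, with $F_0=\frac12(1\pm\mathrm i\kappa_3)$, add up to $F_0=1$ and $F_\sigma=1+\mathrm i\kappa_3$. In the notation of Section 4, $\delta^2\ge\frac13$, and so $\gamma\le4\delta^2$.

Take $\varphi=1+\mathrm i\delta$ and straight chains. Then $p=2$, $\Psi+\Psi^T=2I$, and the total matrix is

$$\Phi_\sigma=(L'\oplus L'')+a(\mathbf f_1\mathbf f_2^T-\mathbf f_2\mathbf f_1^T),$$

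where $L'$ and $L''$ are similar to $L_r$ and $|a|\gtrsim\delta$. Hence $\operatorname{tr}\Phi_\sigma=2r$ and $\operatorname{tr}\Phi_\sigma^2=2r-2a^2r^2$. By (5.1), the eigenvalues satisfy $\sum|w|^2\le P(\sigma)\sum\operatorname{Re}w$. Thus $P(\sigma)\ge\max(1,a^2r-1)\gtrsim q\gamma$.

**The case $\tau<q$.** We shall show that, for an absolute constant $C_0$,

$$|\varphi|\ge C_0\ \text{ and }\ \operatorname{Re}\varphi\ge\frac b{4q}\quad\Longrightarrow\quad P(\sigma)\gtrsim q\,\psi(\varphi).\tag{5.4}$$

Write $\Phi_\sigma=K+H$, where $H$ comes from the chains and $K$ is orthogonally similar to $\beta r\Psi\oplus0$. Put $\nu=\beta r|\varphi'|$. The symmetric part of $\Psi$ is positive semidefinite, so $\|K\|\le2\nu$, and $\det\Psi\ge\frac14(\operatorname{Im}\varphi')^2$ when $p=2$. The trace or the determinant then shows that $K$ has an eigenvalue of modulus at least $\nu/3$. It has at most one other nonzero eigenvalue.

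One of the circles $|z|=\nu/12$ and $|z|=\nu/4$ is therefore at distance at least $\nu/12$ from the spectrum of $K$. On this circle $\|(z-K)^{-1}\|\le324/\nu$, because $\|Y^{-1}\|=\|Y\|/|\det Y|$ for matrices of order 2.

If $C_0$ is large, then $\|H\|\le4r<\nu/324$, and no eigenvalue of $K+sH$, $0\le s\le1$, crosses the circle. Hence $\Phi_\sigma$ has an eigenvalue with $|w|\ge\nu/12$. By (5.2),

$$\operatorname{Re}w\le\beta r\operatorname{Re}\varphi'+b\lesssim r\operatorname{Re}\varphi'.$$

Thus $\psi(w)\gtrsim r\psi(\varphi')$, which proves (5.4).

Next let $k=\min(b,\tau)$, and note that $b/q\le k/\tau$. We claim that

$$P(\sigma)\gtrsim q\tau k.\tag{5.5}$$

If $k$ is bounded, this follows from (5.3) and $q\le b\tau$. Otherwise, lay a regular $\tau$-gon on the representatives in the order $\sigma$, scaled so that $F_\sigma=\frac12\kappa_k(1/\kappa_\tau+\mathrm i)$. By i), it satisfies the conditions of iv), so it can be completed to have $F_0=1$. For large $k$, (5.4) applies, with $\psi(\varphi)\ge k\tau/72$.

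Finally, suppose that a polygon with $F_0=1$ fails a condition of (5.4). By i), it has $\psi(\varphi)\le C_0\tau$ or $\psi(\varphi)\le\tau^2b/(4q)\le\tau k$, so it is covered by (5.5). Hence $P(\sigma)\gtrsim q(\gamma+\tau)$. This completes the proof of Theorem 1. ∎

## 6. CONVERGENCE RATIOS

We now evaluate $\Gamma$ for the usual schedules. Recall that always $\Gamma\le3q^2$.

If a reordering moves no variable by more than $d$ places, then $E_\sigma-E_0$ has at most $4d$ nonzero entries per row, and $\Gamma\le1+64d^2$. If instead the second half of the variables is reversed, two regular polygons of opposite orientations on the two halves give $\Gamma\ge\kappa_{\lfloor q/2\rfloor}^2$.

Next suppose that $\tau<q$ and that the blocks are intervals taken in their natural order, as in [1]. Let $b_1\ge\dots\ge b_\tau$ be their sizes, and put $n(t)=\sum_{\alpha\ge2}\min(b_\alpha,t)$. We shall show that

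$$\Gamma(\sigma)\asymp\Gamma_1:=\max_{t=1,\dots,b_2}\ \frac{n(t)}t\,\min\{b_1,n(t)\}.\tag{6.1}$$

For these schedules, a polygon with at most $t$ sides in each block satisfies

$$|F_\sigma-F_0|\le(t-1)\operatorname{Re}F_0.\tag{6.2}$$

For the upper bound, let $F_0(u)=1$ and $t=\operatorname{Re}F_\sigma(u)>0$, and number the blocks by size. By (6.2), $|F_\sigma|\le b_1$. Since $|U_1|\le\sum_{\alpha\ge2}|U_\alpha|$, we also have

$$|F_\sigma|\le4\Big(\sum_{\alpha\ge2}|U_\alpha|\Big)^2\le4n(t)\sum_\alpha|U_\alpha|^2\Big(\frac1{b_\alpha}+\frac1t\Big)\le16\,n(t).$$

Replacing $t$ by $\min(\lceil t\rceil,b_2)$ lowers the expression in (6.1) by a factor of at most 2. Hence $\gamma\le512\,\Gamma_1$. The term $t=1$ gives $\tau\le2\Gamma_1$.

For the lower bound, let $t$ attain the maximum, and put $n=n(t)$ and $k=\min(b_1,n)$. There are three cases.

i) If $k\le2$, then $\Gamma_1\le2\tau$.

ii) If $n\le12t$, then $\Gamma_1\le144\,b_2$. A polygon with $b_2$ equal sides in one block and $b_2$ opposite sides in another gives $\gamma\ge b_2$.

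iii) Otherwise, lay a regular $n$-gon in natural order, with at most $t$ sides per block and $\operatorname{Im}F_0=\kappa_k/2$. By (6.2), $\operatorname{Re}F_\sigma\le3\kappa_kt/n$ and $|\operatorname{Im}F_\sigma|\ge\kappa_k/4$. Completing it by property iv) of Section 2 gives $\gamma\gtrsim kn/t=\Gamma_1$.

This proves (6.1). For $q\ge6$, Theorem 1 now yields the following orders of magnitude.

| Change made to the point method | $\sup N_\sigma/N_0$ | $\sup\theta_\sigma/\theta_0$ |
|---|---|---|
| Two adjacent variables are exchanged | $1$ | $q$ |
| Two adjacent variables are merged | $q$ | $q^2$ |
| Two or more equal intervals of size at least 2 become blocks | $q$ | $q^2$ |
| The first half is merged into one block | $q^2$ | $q^3$ |
| The second half is reversed | $q^2$ | $q^3$ |

## 7. DECOMPOSITION BY ORIGINS

For problem (1.1), let $\Lambda$ be the set of the $q$ pairs used at a nondegenerate equilibrium. With all derivatives taken there,

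$$v^*Rv=\sum_{(i,j)\in\Lambda}c_{ij}'|v_{ij}|^2+\sum_iS_i'\Big|\sum_jv_{ij}\Big|^2+\sum_j|I_j'|\Big|\sum_iv_{ij}\Big|^2.\tag{7.1}$$

Conversely, every positive definite form of this kind comes from an affine problem. It suffices to choose the intercepts so that unit flows on $\Lambda$ are in equilibrium and all other pairs are strictly unprofitable.

**Theorem 2.** *Let $m,\ell\ge2$, let $R$ range over the positive definite matrices (7.1), and number the pairs origin by origin. Let $\sigma$ be the decomposition by origins, in the same order.*

*(a) $\sup_RN_\sigma/N_0\asymp m\min(m,\ell)$.*

*(b) Every schedule $\omega$ with $\tau$ blocks satisfies $\theta_\omega\le8\tau q\,\theta_0$. If $\ell\ge m$, there are problems with $q\le3m$ and $\theta_\sigma\gtrsim m^2\theta_0$, so the order of this bound is attained.*

*(c) If at each step the block of an origin drawn uniformly and independently is solved, then $6mN_0$ steps divide the expected squared energy norm of the error by at least 4.*

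*Proof of (a).* Let $\|v\|_R=1$, so that $v^*D_0v\le2M_0-1$. Passing from $R$ to $\Delta_\sigma$ truncates only the last sum in (7.1). Passing from $\Delta_\sigma$ to $\Delta_0$ truncates only the second. Hence

$$|v^*\Delta_\sigma v|\le1+m\,v^*D_0v,\qquad|v^*(\Delta_\sigma-\Delta_0)v|\le\tfrac12(\ell-1)\,v^*D_0v .$$

Thus $M_\sigma\le2\min(m,\ell)M_0$, and Lemma 1 gives $N_\sigma\le4mM_\sigma\le16m\min(m,\ell)N_0$.

For the lower bound we may assume $m\ge3$, since a diagonal $R$ gives the ratio 1. Put $h=\min(m,\ell)-1$, $k=\lfloor(m-1)/h\rfloor$ and $n=hk\ge(m-1)/2$. Divide the origins $1,\dots,n$ into $h$ consecutive groups of size $k$. An origin of group $g$ supplies the destinations $0$ and $h+1-g$. Origin $n+1$ supplies the destinations $1,\dots,h$, in this order. Take

$$S_i'=k\ \ (i\le n),\qquad S_{n+1}'=|I_0'|=1,\qquad|I_j'|=\sqrt\varepsilon\ \ (j\ge1),\qquad c_{i0}'=\varepsilon,$$

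and let the other costs be constant. Then $R_\varepsilon=A+\sqrt\varepsilon A'+\varepsilon C$, with all three terms positive semidefinite.

The kernel of $A+A'$ consists of the flows $v$ with zero sum at every node. They are parametrized by $x_i=v_{i0}$ with $\sum x_i=0$, and $v^*Cv=|x|^2$. Hence $R_\varepsilon$ is positive definite. Let the columns of $Z$ be a basis of this kernel with $Z^TCZ=I$.

For fixed $y$, the vector $v=\varepsilon R_\varepsilon^{-1}y$ is bounded. It satisfies $v^T(A+A')v\le\sqrt\varepsilon\,v^Ty$ and $Z^TCv=Z^Ty$. Hence $\varepsilon R_\varepsilon^{-1}\to ZZ^T$.

In $Z^T(E_\sigma\circ A)Z$ the origins contribute nothing, and destination $0$ contributes the compression of $L_n$ to the vectors of zero sum. By Lemma 3 and property i) of Section 2,

$$\lim\varepsilon\theta_\sigma=\tfrac14(1+\kappa_n^2)\ge n^2/40.\tag{7.2}$$

For the point method, the areas contributed by destination $0$ and by origin $n+1$ nearly cancel. Let $v$ be in the kernel, let $s$ be the vector of the group sums of $x$, and put $F=x^*L_nx$ and $F'=s^*L_hs$. Origin $n+1$ visits the groups in reverse order, so

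$$v^*(E_0\circ A)v=k|x|^2+(F-F')+(F'+\overline{F'}).$$

Each of the three terms has modulus at most $k|x|^2$. Moreover $v^*D_0v\ge2k|x|^2$.

Now $\varepsilon\Theta_0$ is the maximum of

$$\frac{|v^*\Delta_0v|^2}{(v^*D_0v)\,(v^*R_\varepsilon v/\varepsilon)}$$

over $|v|=1$, and $D_0\succeq I$. Along a convergent sequence of maximizers, this quotient tends to 0 unless the limit is in the kernel. In that case we use $R_\varepsilon/\varepsilon\succeq C$. Hence

$$\limsup\varepsilon\Theta_0\le9k/2.\tag{7.3}$$

By (7.2), (7.3) and Lemma 1, both $N_\sigma/N_0$ and $\theta_\sigma/\theta_0$ are $\gtrsim n^2/k=nh$ for small $\varepsilon$. This proves (a).

*Proof of (b).* If $\ell\ge m$, the preceding example has $k=1$ and $q=3(m-1)$, which gives the second assertion.

For the first, we may assume by continuity that all slopes are nonzero. Let $\Lambda_x$ be the set of pairs at a node $x$, and let $e\in\Lambda_x$. We need the classical no-gain property of resistive networks:

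$$\sum_{e'\in\Lambda_x}|(R^{-1})_{e'e}|\le2(R^{-1})_{ee}.\tag{7.4}$$

Indeed, let $v$ be column $e$ of $R^{-1}$. Make it a circulation by joining all nodes to an extra node of potential 0. Give origin $i$ the potential $S_i'\sum_jv_{ij}$ and destination $j$ the potential $I_j'\sum_iv_{ij}$. On every arc other than $e$, a nonzero flow runs towards a strictly higher potential. Hence, when the circulation is decomposed into simple cycles following the flow, every cycle passes through $e$. Their total weight is $v_e$, and each uses at most two pairs of $\Lambda_x$. This gives (7.4).

For $\|v\|_R=1$, the Cauchy-Schwarz inequality and (7.4) give

$$|v_e|^2\le(R^{-1})_{ee},\qquad\Big(\sum_{e\in\Lambda_x}|v_e|\Big)^2\le2\sum_{e\in\Lambda_x}(R^{-1})_{ee}.$$

By (7.1), it follows that

$$M_\omega\le2\operatorname{tr}(R^{-1}D_0)\le4\operatorname{tr}G_0\le8q\,\theta_0,$$

since each eigenvalue of $G_0$ has modulus at most $2\theta_0$. We conclude with $\theta_\omega\le\tau M_\omega$.

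*Proof of (c).* By (7.1) and Lemma 1,

$$D_\sigma\preceq R+D_0\preceq2M_0R\preceq4N_0R .$$

For an error $v$, one random step lowers $\|v\|_R^2$ on average by

$$\frac1m\,v^TRD_\sigma^{-1}Rv\ge\frac{\|v\|_R^2}{4mN_0}.$$

The assertion follows from $e^{-3/2}<\frac14$. ∎

Thus the $q^2$ loss in the number of sweeps already occurs in spatial price problems, whereas the $q^3$ loss in the spectral gap does not. By (c), the loss of the decomposition by origins in (a) comes from visiting the origins in a fixed order.

Finally, we note the limits of these results. The extremal matrices are very ill-conditioned, and the absolute constants have not been optimized. For the decomposition by origins, the largest value of $\theta_\sigma/\theta_0$ is not determined here when $q$ is much larger than $m$ or $\ell$ is much smaller than $m$.
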